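\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\QM}{\mathrm{QM}[g]}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Sper}{Sper}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Finite convergence for robust shortfall risk]
{A complete classification of finite convergence for distributionally robust
shortfall risk models on ellipsoids}
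\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the Moment-SOS relaxations of Yang, Yang and Zhong for
distributionally robust shortfall risk portfolios. Suppose $p$ influence factors
range over an ellipsoid, and the returns and moment constraints have degree at
most $d$. We prove that the relaxations converge finitely for all data satisfying
a Slater condition if and only if $p\le2$, or $d\le2$, or $d=3$ and $p\le5$.
No genericity is assumed, and the worst-case scenarios may fill curves or
surfaces. In every other case, each ambiguity set with a Slater point admits
returns and a loss for which no relaxation is tight. For $p\ge3$ and $d\ge4$,
this failure occurs on every compact support with nonempty interior.
The main step is to show that every nonnegative cubic on the ball in $\re^5$
has a Putinar certificate, whatever its zero set. An explicit cubic shows that
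this is false in $\re^6$.
\end{abstract}

\maketitle

\section{Introduction}

Shortfall risk, introduced by F\"ollmer and Schied \cite{FS}, is the least amount
of cash that brings the expected loss of a position below a given level.
Its distributionally robust version is studied in \cite{GX}.
Recently, Yang, Yang and Zhong \cite{YYZ} combined it with polynomial factor
models and moment information, and solved the resulting problem by the
Moment-SOS method \cite{Las}. We determine when their relaxations are guaranteed
to be exact at a finite order.

Let $X=\{x\in\re^n: x\ge0,\ x_1+\cdots+x_n=1\}$ be the set of portfolios.
The returns $r=(r_1,\ldots,r_n)^\top$ are polynomials of degree at most $d$ in
a random vector $\xi$ with values in
\[
S=\{\xi\in\re^p: g(\xi)\ge0\}.
\]
Throughout, $g$ is a tuple of nonzero polynomials, and $S$ is compact with
nonempty interior. We call $S$ an \emph{ellipsoid} if $g$ is the single polynomial
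$1-(\xi-\xi^0)^\top E(\xi-\xi^0)$ with $E\succ0$. This is the support used for
the stock market data in \cite{YYZ}. Given a loss
$l(Z)=\max_{1\le j\le m}(a_jZ+b_j)$ and a level $\lambda$, the distributionally
robust optimization (DRO) model is
\begin{equation}\label{eq:dro}
\left\{\begin{array}{rl}
t^*=\min\limits_{t\in\re,\,x\in X}& t\\
\st&\sup\limits_{\mu\in\mc M}\mathbb E_\mu[l(-x^\top r(\xi)-t)]\le\lambda.
\end{array}\right.
\end{equation}
The ambiguity set $\mc M$ consists of the probability measures on $S$ whose
moments up to degree $d$ lie in a closed convex set $\mc B\subseteq\{y:y_0=1\}$.

Put $f_j(t,x)=\lambda-b_j+a_j(x^\top r+t)\in\re[\xi]_d$. With the notation
recalled in Section~\ref{sc:pre}, the $k$th order SOS relaxation is
\begin{equation}\label{eq:sos}
\left\{\begin{array}{rl}
t_k=\inf& t\\
\st& x\in X,\quad w\in\mc B^*,\quad f_j(t,x)-w\in\QM_k\ \ (j\in[m]),
\end{array}\right.
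\end{equation}
and the moment relaxation is
\begin{equation}\label{eq:mom}
\left\{\begin{array}{rl}
\theta_k=\sup& -\max\limits_{x\in X}\sum_j\langle f_j(0,x),y_j\rangle\\
\st&\sum_ja_j(y_j)_0=1,\quad \sum_jy_j\in\cone(\mc B),\\
& y_j=z_j|_d,\quad z_j\in\mathscr S[g]_k\ \ (j\in[m]).
\end{array}\right.
\end{equation}
These are (3.12) and (3.13) of \cite{YYZ} with redundant variables eliminated.

Theorem~4.3 of \cite{YYZ} proves asymptotic convergence. Theorem~4.2 there
certifies optimality, provided that the algorithm stops with no duality gap.
That paper ends by asking for structures of the ambiguity set that guarantee
finite convergence.

The general criteria for finite convergence do not answer this question,
because their hypotheses concern an unknown optimal polynomial. In
\cite[Theorem~4.8]{NYZZ}, it must belong to $\QM$ and have finitely many critical
zeros. Huang, Nie and Yuan \cite[Theorem~3.2]{HNY}, extending \cite{Nie}, require
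constraint qualification, strict complementarity and second order sufficiency at
all of its zeros. Recent degree bounds \cite{Blo,ZG} concern strictly positive
polynomials, so they give error estimates rather than exactness.

Two cases can be settled by known certificates: $d\le2$ by the S-lemma \cite{PT},
and $p\le2$ by Scheiderer's work on surfaces \cite{Sch06}. For $p\ge3$, some
nonnegative sextics have no certificate \cite{Sch00}. In the intermediate
degrees, the closest results we know are Hildebrand's semidefinite description
of nonnegative cubics on the two-sphere \cite{Hil}, and Benoist's theorem that
globally nonnegative quartics in three variables are sums of squares in every
local ring \cite{Ben}.

\subsection*{Contribution}
We use only the following condition on the data.

\begin{assumption}\label{ass}
(a) The slopes $a_j$ are nonnegative and not all zero, and $\lambda>\inf l$.
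(b) The set $\mc B$ contains an interior point $y^\circ$ of the moment cone
$\mathscr R_d(S)$.
\end{assumption}

Part (b) is a Slater condition. It holds if $\mc M$ contains a measure with a
density. It also holds for the sample-based boxes of \cite{YYZ} when the samples
lie in $S$ and on no hypersurface of degree at most $d$, since those boxes
contain the empirical moments. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $S\subseteq\re^p$ be an ellipsoid, and consider the condition
\begin{equation}\label{eq:list}
p\le2,\qquad\text{or}\qquad d\le2,\qquad\text{or}\qquad d=3\ \text{and}\ p\le5.
\end{equation}
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:list} holds. For all data satisfying
Assumption~\ref{ass}, we have $\theta_k=t_k=t^*$ for all large $k$.
For these $k$, both values are attained, every minimizer of \eqref{eq:sos} gives
an optimal portfolio, and some maximizer of \eqref{eq:mom} comes from a
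worst-case measure.
\item[(ii)] Suppose \eqref{eq:list} fails. For every $n$, every $\lambda$ and
every $\mc B$ satisfying Assumption~\ref{ass}(b), there are returns and a strictly
increasing loss with two pieces such that $t_k\ge\theta_k>t^*$ for all $k$.
The same failure occurs with affine returns and an affine loss, for a suitable
half-space $\mc B$ satisfying Assumption~\ref{ass}(b).
\end{enumerate}
If $p\ge3$ and $d\ge4$, then \textup{(ii)} holds for every $S$ and $g$, not only
for ellipsoids.
\end{theorem}

The new parts of this theorem are as follows.
\begin{itemize}
\item Asymptotic convergence becomes finite convergence for all cubic models with
three, four or five factors. The zeros of the optimal polynomials may be
degenerate and infinite in number. Curves of zeros are the main difficulty.
\item Both thresholds are sharp. We give a cubic in six variables and a quartic in
three variables that have no certificate. Each vanishes on three curves that
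meet outside $S$.
\item Outside \eqref{eq:list}, no choice of moment constraints with a Slater point
can guarantee finite convergence.
\end{itemize}
Finite convergence here means exactness of the relaxations, as in \cite{HNY}.
We do not claim that the rank test in Algorithm~4.1 of \cite{YYZ} always detects it.

Section~\ref{sc:pre} collects notation and local criteria for sums of squares.
Section~\ref{sc:trans} turns the convergence problem into a question about $\QM$.
Section~\ref{sc:cubic} constructs the certificates. Section~\ref{sc:ex} gives
the counterexamples and completes the proof, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\re[\xi]_d$ for the polynomials of degree at
most $d$. SOS stands for sum of squares. A truncated multi-sequence (tms)
$y=(y_\alpha)_{|\alpha|\le d}$ acts on $\re[\xi]_d$ by
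$\langle\xi^\alpha,y\rangle=y_\alpha$. A star denotes the dual cone for this
pairing, and $z|_d$ is the truncation of a tms $z$ to degree $d$.
The maximal ideal of a local ring is $\mm$.

\subsection{Nonnegative polynomials and moments}
Let $\mathscr P_d(S)$ be the cone of polynomials in $\re[\xi]_d$ that are
nonnegative on $S$. Let $\mathscr R_d(S)$ be the cone of moment vectors of finite
measures on $S$. These closed cones are dual to each other.

The quadratic module $\QM$ consists of the polynomials
$\sigma_0+\sum_i\sigma_ig_i$ with all $\sigma_i$ SOS. For
$2k\ge\max\{d,\deg g\}$, its truncation $\QM_k$ is obtained by requiring each
summand to have degree at most $2k$. The dual cone $\mathscr S[g]_k=(\QM_k)^*$ is
described by moment and localizing matrices. Since $S$ has nonempty interior,
$\QM_k$ is closed \cite[Section~4.1]{Mar}.

We also use the following fact \cite[Section~7]{CLR}. A symmetric matrix
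polynomial in one variable that is positive semidefinite on $\re$ has the form
$M^\top M$ for a real matrix polynomial $M$. We call it the
\emph{matrix factorization theorem}.

\subsection{Sums of squares in local rings}
The points of the real spectrum $\Sper A$ of a ring $A$ are represented by
homomorphisms from $A$ to real closed fields. An element of $A$ is \emph{psd} if
it is nonnegative at all these points, and \emph{totally positive} if it is
positive at all of them. For an element of a local ring, a \emph{zero} means a
zero in the real spectrum.

Inequalities and derivative tests valid at the real points of a variety remain
valid over real closed extensions of $\re$, by the Tarski principle. We use this
without further mention. A closed point of a real variety is a real point or a
pair of conjugate complex points.

\begin{theorem}[Scheiderer]\label{thm:sch}
\textup{(a)} In a local $\re$-algebra, totally positive elements are SOS
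\cite[Corollary~2.4]{Sch01}.

\textup{(b)} In a regular local $\re$-algebra of dimension at most two, psd
elements are SOS \cite[Theorem~4.8]{Sch01}.

\textup{(c)} An element of the coordinate ring of a real sphere is SOS if it is
SOS in the localization at every maximal ideal \cite[Theorem~2.8]{Sch06}.
\end{theorem}

Part (c) is a case of the archimedean local-global principle. It involves the
nonreal closed points as well as the real ones.

The next three lemmas are our local tools. The idea of working modulo $f^2$
comes from \cite{Sch01}. Lemma~\ref{lem:split} is an algebraic version of the
formal splitting argument in \cite[Lemma~2.2]{Ben}. Lemma~\ref{lem:two} is a
counterpart, for singular and multiple curves, of \cite[Proposition~3.3]{Ben}.

\begin{lemma}\label{lem:gram}
Let $f$ be psd in a local $\re$-algebra $A$. Then $f$ is SOS in each of the
following cases:
\begin{enumerate}
\item[(a)] $f$ is SOS modulo $f^2$;
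\item[(b)] $f=h^\top Gh$, where $h\in A^N$ and $G$ is a symmetric matrix over $A$
that is positive definite at every zero of $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
A psd unit is totally positive, so we may assume $f\in\mm$.

(a) Write $f=\sigma+bf^2$ with $\sigma$ SOS. Then
\[
f\cdot\big(1+\tfrac14(1-b)^2f\big)=\sigma+\tfrac14(1+b)^2f^2 .
\]
The second factor on the left is a totally positive unit, so its inverse is SOS.

(b) By (a), it suffices to show that $G$ is a sum of matrices $uu^\top$ over
$A'=A/(f^2)$. On $\Sper A'$ the matrix $G$ is positive definite. The
Positivstellensatz gives SOS elements $\sigma,\sigma'$ with
$\sigma\det G=1+\sigma'$. Hence the eigenvalues of $G$ are at least $1/\tau_0$,
where $\tau_0=\sigma(\operatorname{tr}G)^{N-1}$.

Choose an integer $j\ge1$ such that $\tau=\tau_0+j$ and $G-\tau^{-1}I$ are
invertible. This excludes only finitely many $j$. An invertible symmetric matrix
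over $A'$ is congruent to a diagonal matrix. For $G-\tau^{-1}I$, the diagonal
entries are totally positive, and so is $\tau^{-1}$. Now apply
Theorem~\ref{thm:sch}(a).
\end{proof}

\begin{lemma}\label{lem:split}
Let $A$ be a local ring of a smooth real variety, and let $f\in A$ be psd.
\begin{enumerate}
\item[(a)] Let $D_1,\ldots,D_s$ be derivations of $A$, put $h_i=D_if$, and
suppose $H=(D_ih_j)$ is invertible. If $f$ is SOS modulo $(h)$, then
\begin{equation}\label{eq:split}
f=\sum_\nu a_\nu^2+h^\top Gh
\end{equation}
with $G$ positive definite at every zero of $f$. In particular, $f$ is SOS.
\item[(b)] At a closed point, $f$ is SOS if $f\notin\mm^2$, or if $f\in\mm^2$ and
its Hessian has corank at most two.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $f=\sum a_\nu^2+b^\top h$. Replacing $a_\nu$ by
$a_\nu-(H^{-1}Da_\nu)^\top h$, we may assume $D_ia_\nu\in(h)$ for all $i,\nu$.
Applying the $D_i$ to the identity shows that the entries of $Hb$, hence those of
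$b$, lie in $(h)$. This gives \eqref{eq:split} with $G$ symmetric.

A zero of $f$ is a minimum. There $h=0$, so all $a_\nu$ and $D_ia_\nu$ vanish.
Also $H$ is symmetric, positive semidefinite and invertible there.
Differentiating \eqref{eq:split} twice gives $H=2HGH$, so
$G=\frac12H^{-1}\succ0$. Lemma~\ref{lem:gram}(b) applies.

(b) If $f\notin\mm^2$, then $f$ or one of its derivatives is a unit, so $f$ has no
zeros. Otherwise, apply (a) with $s$ equal to the rank of the Hessian. Then
$A/(h)$ is regular of dimension at most two, and Theorem~\ref{thm:sch}(b) applies.
\end{proof}

Let $f\ge0$ on a smooth real variety of dimension $N$. Let $\Gamma$ be a curve
that is a component of the Zariski closure of the real zeros of $f$. We say that
$\Gamma$ has \emph{weight} $k$ if, on a transversal slice at a general real point
of $\Gamma$, the function $f$ equals
$u_1^2+\cdots+u_{N-2}^2+u_{N-1}^{2k}$ in suitable analytic coordinates.

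\begin{lemma}\label{lem:two}
Let $P$ be a nonreal closed point. Suppose the components through $P$ of the
Zariski closure of the real zeros of $f$ are curves $\Gamma_i$ of weights $k_i$.
If $\sum_ik_i\mult_P\Gamma_i\le2$, then $f$ is SOS in the local ring $A$ at $P$.
\end{lemma}
\begin{proof}
Let $\pp_i\subseteq A$ be the prime ideal of $\Gamma_i$. Every zero of $f$ in
$\Sper A$ has one of the $\pp_i$ as its kernel. If there are no such curves,
Theorem~\ref{thm:sch}(a) applies.

Otherwise, use Lemma~\ref{lem:split}(a) in $A_{\pp_i}$ with $N-2$ derivations.
The ring $A_{\pp_i}/(h)$ is a discrete valuation ring with real residue field,
in which $f$ is an SOS of order $2k_i$. We obtain \eqref{eq:split}, and the ideal
$J_i$ generated by $h$ and the $a_\nu$ has colength $k_i$.

Put $J=\bigcap_i(J_i\cap A)$. Then $A/J$ is Cohen--Macaulay of dimension one and
multiplicity $\sum k_i\mult_P\Gamma_i\le2$. The embedding dimension of such a ring
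is at most its multiplicity \cite{Abh}. So $J$ contains $N-2$ regular parameters.
Modulo these, $J$ is unmixed of height one in a factorial ring, hence principal.
Thus $J$ is generated by a regular sequence $v=(v_1,\ldots,v_{N-1})^\top$.

It follows that $J/J^2$ is free over $A/J$, so the associated primes of $A/J^2$
are the $\pp_i$. Since $f\in J_i^2$ for every $i$, we get $f=v^\top G'v$ with $G'$
symmetric over $A$. Over $A_{\pp_i}$, write the vector $(a_\nu,h)$ as $Tv$.
Both vectors generate $J_i$, so $T$ has full column rank modulo $\pp_i$.
As $v$ is a regular sequence,
\[
G'\equiv T^\top\operatorname{diag}(I,G)\,T \pmod{\pp_i}.
\]
Hence $G'$ is positive definite at every zero of $f$, and
Lemma~\ref{lem:gram}(b) applies.
\end{proof}

\section{Transformation of the convergence problem}\label{sc:trans}

In this section, we relate exactness of \eqref{eq:sos}--\eqref{eq:mom} to
properties of $\QM$ alone. The set $S$ need not be an ellipsoid. Define the
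compact convex set
\[
Y=\Big\{(y_1,\ldots,y_m)\in\mathscr R_d(S)^m:\ \sum_jy_j\in\mc B\Big\}.
\]
Splitting a measure according to the active piece of $l$, as in
\cite[Lemma~3.1]{YYZ}, gives
\begin{equation}\label{eq:V}
V(t,x):=\lambda-\sup_{\mu\in\mc M}\mathbb E_\mu[l(-x^\top r-t)]
=\min_{Y}\sum_j\langle f_j(t,x),y_j\rangle .
\end{equation}
Pairing the constraints of \eqref{eq:sos} with a feasible point of \eqref{eq:mom}
shows that $\theta_k\le t_k$.

\subsection{A sufficient condition}

\begin{lemma}\label{lem:dual}
Suppose Assumption~\ref{ass}(b) holds. Let $\mc C\supseteq\mathscr R_d(S)$ be a
convex cone of tms of degree $d$, and let $F_1,\ldots,F_m\in\re[\xi]_d$. Suppose
$\sum_j\langle F_j,y_j\rangle\ge0$ whenever all $y_j\in\mc C$ and
$\sum_jy_j\in\cone(\mc B)$. Then some $w\in\mc B^*$ satisfies $F_j-w\in\mc C^*$
for all $j$.
\end{lemma}
\begin{proof}
The cone $\mc D=\{(y_j):\sum_jy_j\in\cone(\mc B)\}$ contains the interior point
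$(y^\circ,\ldots,y^\circ)$ of $\mc C^m$. Therefore
$(\mc C^m\cap\mc D)^*=(\mc C^*)^m+\mc D^*$. Since $\mc D$ contains the subspace
$\sum_j y_j=0$, its dual is $\{(w,\ldots,w):w\in\mc B^*\}$.
\end{proof}

\begin{proposition}\label{pr:suff}
If $\mathscr P_d(S)\subseteq\QM$, then the conclusions of
Theorem~\ref{thm:main}(i) hold for all data satisfying Assumption~\ref{ass}.
\end{proposition}
\begin{proof}
The function $V$ is continuous. Uniformly in $x$, it is negative for very negative
$t$ and positive for large $t$. So \eqref{eq:dro} has a minimizer $(t^*,x^*)$, and
$\max_xV(t^*,x)=0$. Lemma~\ref{lem:dual} with $\mc C=\mathscr R_d(S)$ gives
$w\in\mc B^*$ with $f_j(t^*,x^*)-w\in\mathscr P_d(S)$. These $m$ polynomials lie
in $\QM_k$ for all large $k$. Then $(t^*,x^*,w)$ is feasible for \eqref{eq:sos}.

By the minimax theorem, there is $(y_j^*)\in Y$ such that
\begin{equation}\label{eq:saddle}
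\sum_j\langle f_j(t^*,x),y_j^*\rangle\le0\quad\text{for all }x\in X.
\end{equation}
The number $\kappa=\sum_ja_j(y_j^*)_0$ is positive. Otherwise the sum in
\eqref{eq:saddle} would not depend on $t^*$, and $V\le0$ everywhere.
Thus $(y_j^*/\kappa)$ is feasible for \eqref{eq:mom} with value at least $t^*$.
This proves $\theta_k=t_k=t^*$ with attainment.

By \eqref{eq:saddle}, the sum of representing measures of the $y_j^*$ is a
worst-case measure for every optimal portfolio. Finally, each feasible point of
\eqref{eq:sos} has $V(t,x)\ge0$, so each minimizer solves \eqref{eq:dro}.
\end{proof}

\subsection{Obstructions}
Let $h\in\mathscr P_d(S)$. Let $\nu$ be a probability measure, not a point mass,
supported on the zeros of $h$ in $S$. We call $(h,\nu)$ an \emph{obstruction} if
\begin{equation}\label{eq:obs}
h\notin W:=\operatorname{span}\{\varphi\in\QM\cap\re[\xi]_d:\
\varphi=0\text{ on }\operatorname{supp}\nu\}.
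\end{equation}
This is stronger than $h\notin\QM$. It survives small perturbations, which allows
us to handle an arbitrary set $\mc B$.

\begin{proposition}\label{pr:obs}
If an obstruction exists, then the conclusions of Theorem~\ref{thm:main}(ii) hold.
\end{proposition}
\begin{proof}
We give all assets the same return, denoted by $r$, and use positive slopes.
Then $F_j=f_j(0,x)$ does not depend on $x$. If $\theta_k\le0$, then
Lemma~\ref{lem:dual} applies with $\mc C=\mathscr S[g]_k|_d$. Indeed, tuples with
$\sum_j a_j(y_j)_0>0$ can be rescaled, and the others are limits of these.
Since $\QM_k$ is closed,
\begin{equation}\label{eq:imp}
\theta_k\le0\quad\Longrightarrow\quad
F_j-w\in\QM_k\ \text{for some }w\in\mc B^*\text{ and all }j .
\end{equation}

\emph{An arbitrary set $\mc B$.}
Let $y_2$ be the moment vector of $\tau\nu$, where $\tau>0$ is so small that
$y^\circ-y_2$ is interior to $\mathscr R_d(S)$. Let $y_1$ minimize
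$\langle h,\cdot\rangle$ on the compact set $\mathscr R_d(S)\cap(\mc B-y_2)$.
The sum rule for normal cones gives $h=h_1+w_0+c$, where $c\in\re$ and
\[
h_1\in\mathscr P_d(S),\quad w_0\in\mc B^*,\quad
\langle h_1,y_1\rangle=\langle w_0,y_1+y_2\rangle=0 .
\]
For $\epsilon>0$, put $a=\epsilon/(1+\epsilon)$ and
\[
r=h+\epsilon w_0,\qquad l(Z)=\lambda+\max\{a(Z+c),\,Z\}.
\]
Then $F_1=ah_1+\epsilon w_0$ and $F_2=h+\epsilon w_0$. So $V(0,x)\ge0$. Also
$\langle F_1,y_1\rangle+\langle F_2,y_2\rangle=0$, so $V(t,x)<0$ for $t<0$.
Hence $t^*=0$.

Suppose $\theta_k\le0$, and put $\varphi_j=F_j-w$ with $w$ as in \eqref{eq:imp}.
Then
\[
\langle\varphi_1,y_1\rangle+\langle\varphi_2,y_2\rangle
=-\langle w,y_1+y_2\rangle\le0,
\]
so $\varphi_2\in W$. Moreover,
$\langle\varphi_1,y^\circ\rangle\le\langle F_1,y^\circ\rangle=O(\epsilon)$.
As $\varphi_1\in\mathscr P_d(S)$ and $y^\circ$ is interior to the dual cone,
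$\|\varphi_1\|=O(\epsilon)$ with a constant independent of $k$. Thus
$\varphi_2=h-ah_1+\varphi_1$ is within $O(\epsilon)$ of $h$. For one sufficiently
small $\epsilon$, this contradicts \eqref{eq:obs} for every $k$.

\emph{Affine returns.}
Choose an affine $r$ that is nonconstant on $\operatorname{supp}\nu$ and has
$\mathbb E_\nu[r]=0$. Put
\[
l(Z)=Z+\lambda,\qquad \mc B=\{y:y_0=1,\ \langle r-h,y\rangle\ge0\}.
\]
Since $r-h>0$ at some point of $S$, Assumption~\ref{ass}(b) holds. On $\mc M$ we
have $\mathbb E_\mu[r]\ge\mathbb E_\mu[h]\ge0$, with equality at $\nu$. So $t^*=0$.

If $\theta_k\le0$, then \eqref{eq:imp} and Farkas' lemma give
$r-\kappa(r-h)-c\in\QM$ with $\kappa,c\ge0$. On $\operatorname{supp}\nu$ this says
$(1-\kappa)r\ge c$. As $r$ takes both signs there, $\kappa=1$ and $c=0$.
Thus $h\in\QM$, contrary to \eqref{eq:obs}.
\end{proof}

\section{Certificates for nonnegative cubics}\label{sc:cubic}

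In this section, we prove the following theorem. From here on, letters such as
$t,x,y,w$ denote coordinates and no longer refer to the portfolio model.

\begin{theorem}\label{thm:cert}
If $S$ is an ellipsoid and \eqref{eq:list} holds, then
$\mathscr P_d(S)\subseteq\QM$.
\end{theorem}

\subsection{Spheres and their double covers}
Let $q$ be a quadratic form of signature $(1,N+1)$, and let $\mc L$ be one of the
two convex cones that form $\{q\ge0\}$. The real points of the projective quadric
$Q^N=\{q=0\}$ form an $N$-sphere. A cubic form $f$ is \emph{nonnegative on $Q^N$}
if $f\ge0$ on the boundary of $\mc L$.

Given a closed point $P$ of $Q^N$, choose a linear form $e\ge0$ on $\mc L$ with
$e(P)\ne0$. We call $f$ \emph{good at $P$} if $f/e^3$ is SOS in the local ring at
$P$. The choice of $e$ does not matter, since the ratio of two choices is a
totally positive unit.

\begin{lemma}\label{lem:rank1}
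Let $f$ be a nonnegative cubic on $Q^N$. If $P$ is a real zero at which the
Hessian has rank at most one, then $f$ is good at $P$.
\end{lemma}
\begin{proof}
Choose coordinates $(t,x,z)$ with $q=tz-|x|^2$ and $P=(0,0,1)$. The monomials
$z^3$ and $z^2x_i$ do not occur in $f$. Using $tz=|x|^2$, we can therefore write
$f=zv^2+C(t,x)$, where $v$ is a linear form in $x$, possibly zero.

For $t=1$, we get the nonnegative polynomial $v^2|x|^2+C(1,x)$. Its restriction
to $v=0$ has degree at most three, hence at most two. If $v\ne0$, the polynomial
is therefore at most quadratic in coordinates complementary to $v$, and it is SOS
by the matrix factorization theorem. If $v=0$, it is a nonnegative quadratic.

Comparing terms of degree four, we can write the polynomial as
$|v\mathbf x+\mathbf a|^2$. Here $\mathbf x$ is a vector of linear forms with
$|\mathbf x|^2=|x|^2$, and $\mathbf a$ is a vector of affine functions. After
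homogenizing $\mathbf a$ with $t$, we have
$f=zv^2+2v\,\mathbf x\cdot\mathbf a+t|\mathbf a|^2$ on $Q^N$. Thus
\[
zf=(zv+\mathbf x\cdot\mathbf a)^2
+\big(|\mathbf x|^2|\mathbf a|^2-(\mathbf x\cdot\mathbf a)^2\big),
\]
which is SOS by Lagrange's identity.
\end{proof}

A cubic form $f$ that is nonnegative on the whole cone $\mc L$ is nonnegative on
the \emph{double cover} $Q^{N+1}=\{w^2=q\}$. Let $\Lambda$ be the linear span of
the points of $\mc L$ at which $\nabla f=0$.

\begin{lemma}\label{lem:int}
Let $f\ge0$ on $\mc L$ be a cubic form. Then $\nabla f=0$ on $\Lambda$, and $f$ is
good at every closed point of the double cover with $w\ne0$.
\end{lemma}
\begin{proof}
Suppose $\nabla f$ vanishes at two nonproportional points of $\mc L$. On the
projective line through them, $f$ has two double roots, so it vanishes. The open
segment between the points is interior to $\mc L$ and consists of minima.
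Hence $\{\nabla f=0\}\cap\mc L$ is a convex cone. It is Zariski dense in
$\Lambda$, which proves the first claim.

Write $\Lambda=\{\eta=0\}$ with independent linear forms $\eta$. Then
$f=\eta^\top G\eta$ for a symmetric matrix $G$ of linear forms. Let $a$ be a zero
of $f$ in the interior of $\mc L$, so that $a\in\Lambda$. If $b$ is in the kernel of
the Hessian at $a$, then $f(a+sb)=s^3f(b)\ge0$ for all small $|s|$. So $f(b)=0$,
the points $a+sb$ are interior zeros, and $b\in\Lambda$. Therefore $G(a)\succ0$.

In a local ring where $w$ is a unit, all zeros of $f$ are interior zeros.
So Lemma~\ref{lem:gram}(b) applies.
\end{proof}

\subsection{The four-dimensional sphere}

\begin{proposition}\label{pr:sphere}
A nonnegative cubic $f$ on $Q^4$ is good at every closed point $P$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:split}(b) and \ref{lem:rank1}, we may assume that $P$ is
nonreal, that $f\in\mm^2$, and that the Hessian has rank at most one. The plan is
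to bound the multiplicity of the zero curves at $P$, and then to use
Lemma~\ref{lem:two}.

\smallskip\emph{Step 1: normal form.}
The real and imaginary parts of a vector representing $P$ are $q$-orthogonal and
have the same value of $q$. So they span a negative definite plane. We may write
\[
q=G(y)-\zeta\bar\zeta,\qquad \zeta=x_1+ix_2,\qquad P=\{y=0,\ \bar\zeta=0\},
\]
where $G$ has signature $(1,3)$. A bar conjugates the coefficients of a polynomial
in the real coordinates.

Modulo $q$, we have $f=C(y)+\RE(\zeta C_2(y)+\zeta^2C_1(y)+\zeta^3C_0)$, where $C$
is real and $C_i$ is a complex form of degree $i$. In the chart $\zeta=1$, the
$y_i$ are local coordinates and $\bar\zeta=G(y)$. So our assumptions give
$C_0=C_1=0$ and $C_2=\ell^2$, for a complex linear form $\ell=\ell_1+i\ell_2$. Thus
\begin{equation}\label{eq:nf}
f=C(y)+\RE(\zeta\ell^2),\qquad C\ge\sqrt G\,|\ell|^2 .
\end{equation}
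The inequality holds on the projection of $\mc L$ to $y$-space, which is a cone
over a three-dimensional ball.

Suppose $\ell_1,\ell_2$ are linearly dependent. After rotating $\zeta$, the form
$f$ does not involve $x_2$, and Lemma~\ref{lem:int} applies with $w=x_2$.
So assume they are independent.

Suppose $\ell$ divides $C$. Then $C=L|\ell|^2$ for a real linear form
$L\ge\sqrt G$. The quadratic form $L^2-G$ is nonnegative everywhere, and
\[
(L+x_1)f=\big((L+x_1)\ell_1-x_2\ell_2\big)^2+(L^2-G)\ell_2^2 .
\]
Taking $e=L+x_1$ shows that $f$ is good. So assume $\ell\nmid C$.

\smallskip\emph{Step 2: surfaces of zeros.}
Let $A$ be the local ring at $P$, and let $Z$ be the Zariski closure of the real
zeros of $f$. Choose one derivation $D$ as in Lemma~\ref{lem:split}(a), and put
$h=Df$. The linear part of $h$ is a nonzero multiple of $\ell$. So in the regular
three-dimensional ring $A/(h)$, the element $f$ has order exactly three, with
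initial form $C|_{\ell=0}$.

Near $P$, the set $Z$ lies in $\{h=f=0\}$, so it has dimension at most two.
Suppose it has a surface component through $P$, with equation $\pi$ in $A/(h)$.
Both $f$ and $df$ vanish along it, so $f=\pi^2\varphi$ in $A/(h)$. The factor
$\varphi$ is psd by continuity and has order at most one. By
Lemma~\ref{lem:split}(b), $\varphi$ is SOS. By Lemma~\ref{lem:split}(a), $f$ is good.

We may now assume that all components of $Z$ through $P$ are curves. Those on
which $\ell$ vanishes are circles lying over zeros of $C$ on the open chord
$\{\ell=0,\ G>0\}$. Each such zero is a double root of $C$ on the chord. If $C$
vanished on the whole chord, then $Z$ would contain a two-dimensional quadric
through $P$. Hence there is at most one such circle, which we call $\Gamma_0$.
Denote the other curves through $P$ by $\Gamma_1,\ldots,\Gamma_s$.

\smallskip\emph{Step 3: multiplicities.}
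Consider the nonnegative cubic
\[
f'=C(y)+w|\ell|^2\quad\text{on}\quad Q^3=\{w^2=G(y)\}.
\]
Where $\ell\ne0$, the real zeros of $f'$ and of $f$ correspond bijectively under
$\zeta=w\bar\ell/\ell$, $\bar\zeta=w\ell/\bar\ell$. Thus each $\Gamma_i$ with
$i\ge1$ is birational to a curve $\Gamma_i'$ of zeros of $f'$.

Along $\Gamma_i'$ we have $df'=\mu\,d(w^2-G)$. Since $Q^3$ is smooth, the
multiplier $\mu$ is a regular section of $\mc O(1)$ on the normalization of
$\Gamma_i'$. Comparing the coefficients of $dw$ gives
\[
\ell\bar\ell=2\mu w .
\]
In particular, neither $w$ nor $\mu$ vanishes identically.

The coordinates $y$ have no common zero on $Q^3$. So the branches of $\Gamma_i$
at $P$ correspond to the poles of $w\bar\ell/\ell$, and the multiplicity of a
branch is the order of the pole. That order is
\[
\ord\ell-\ord\bar\ell-\ord w\le\ord\mu .
\]
The same bound holds for the branches at the conjugate point. These come from
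different points of the normalization, and $\mu$ has $\deg\Gamma_i'$ zeros in
total. Therefore
\begin{equation}\label{eq:mult}
\mult_P\Gamma_i\le\tfrac12\deg\Gamma_i'\qquad(i\ge1).
\end{equation}

Near a general real point of $\Gamma_i$, write $\zeta=we^{i\theta}\bar\ell/\ell$
with $w<0$. Then $f=f'+|w||\ell|^2(1-\cos\theta)$. So $f$ is the sum of $f'$ and
the square of a new coordinate. In particular, if $\Gamma_i'$ has a weight, then
$\Gamma_i$ has the same weight.

\smallskip\emph{Step 4: a genus bound.}
We claim that each $\Gamma_i'$ has a weight $k_i$, and that
\begin{equation}\label{eq:genus}
\sum_{i\ge1}k_i\deg\Gamma_i'\le4 .
\end{equation}
We also claim that the sum is at most $3$ if $f'$ has a nondegenerate real zero.

The complex homogeneous coordinate ring of $Q^3$ is factorial. Suppose first that
$f'$ is reducible there. It then has a linear factor, and by conjugation a real
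linear factor $L$. If $L$ changes sign on the sphere, then $L^2$ divides $f'$.
The real zeros then form a two-sphere and at most one further point, so $s=0$.
Otherwise we may take $f'=LK$ with both factors nonnegative. By the S-lemma, $K$
agrees on $Q^3$ with a positive semidefinite form. So there is at most one curve,
and it is a circle of weight one. In both cases the sum is at most $2$.

Now suppose the surface $\{f'=0\}\subseteq Q^3$ is integral. By Bertini's theorem,
a general complex hyperplane section is an integral curve of type $(3,3)$ on a
smooth quadric surface. Its arithmetic genus is $4$, so the delta invariants of
its singular points sum to at most $4$. It meets $\Gamma_i'$ transversally in
$\deg\Gamma_i'$ general points.

At a general real point of $\Gamma_i'$, the transversal germ of $f'$ is a
nonnegative function of two variables with an isolated zero. Either its order is
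at least four, or it is $u_1^2+u_2^{2k_i}$ in suitable coordinates. The delta
invariant is at least $6$ in the first case and equals $k_i$ in the second.
The transversal type is the same at general complex points of $\Gamma_i'$.
This excludes the first case and proves \eqref{eq:genus}.

A nondegenerate real zero $P'$ is an isolated double point of the complex
surface, so it lies on no $\Gamma_i'$. The surface has degree six, so it is not a
cone with vertex $P'$. Bertini's theorem therefore also applies to general
hyperplanes through $P'$. These sections have the additional singular point $P'$,
which proves the second claim.

If there is no circle $\Gamma_0$, then \eqref{eq:mult}, \eqref{eq:genus} and
Lemma~\ref{lem:two} show that $f$ is good.

\smallskip\emph{Step 5: the circle.}
Suppose $\Gamma_0$ exists. Choose $y=(y_0,\eta)$ with $G=y_0^2-|\eta|^2$ and
$\Gamma_0=\{\eta=0\}$. Then $\ell$ depends only on $\eta\in\re^3$.
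By \eqref{eq:nf},
\[
C=y_0\big(|\ell|^2+\psi(\eta)\big)+c(\eta),
\]
where $\psi$ is a nonnegative quadratic form and $c$ is a cubic form.

We have $\psi(\eta)>0$ whenever $\eta\ne0$ is real and $\ell(\eta)=0$. Otherwise
$C$ would have a triple root on the chord, and so would vanish on it. Hence $f'$
has a nondegenerate zero at $\eta=0$, $w=y_0$, with quadratic part
$\psi+2|\ell|^2$. By Step~4 and \eqref{eq:mult}, the integer
$\sum_{i\ge1}k_i\mult_P\Gamma_i$ is at most $1$.

At the point $y_0=1$, $\zeta=e^{i\theta}$ of $\Gamma_0$, the transversal quadratic
part of $f$ is $\psi+2(\RE(e^{i\theta/2}\ell))^2$. If $\psi$ has rank at least two,
this is positive definite for general $\theta$. Then the smooth curve $\Gamma_0$
has weight one, and Lemma~\ref{lem:two} applies.

It remains to treat $\psi=\rho^2$, where $\ell_1,\ell_2,\rho$ are independent
linear forms. Minimizing $C-\sqrt G|\ell|^2$ over $y_0\ge|\eta|$, for both $\eta$
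and $-\eta$, gives
\[
c^2\le|\eta|^2\rho^2(\rho^2+2|\ell|^2).
\]
So $c=\rho c_2$, and $\tau^2|\eta|^2+2\tau c_2+\rho^2+2|\ell|^2\ge0$ for all real
$\tau,\eta$. By the matrix factorization theorem, this polynomial equals
$|\tau\mathbf u+\mathbf v|^2$ for vectors $\mathbf u,\mathbf v$ of linear forms in
$\eta$. After an orthogonal transformation,
\[
\mathbf v=(\sqrt2\ell_1,\sqrt2\ell_2,\rho,0,\ldots,0),\qquad
\mathbf u=(\sqrt2\omega_1,\sqrt2\omega_2,\omega_3,\ldots).
\]
Thus $c_2=2\omega_1\ell_1+2\omega_2\ell_2+\omega_3\rho$ and
$|\eta|^2=2\omega_1^2+2\omega_2^2+\omega_3^2+\sigma$, with $\sigma$ SOS.

The chart $y_0+x_1=1$ contains $P$. In it, $y_0-x_1=x_2^2+|\eta|^2$, and expansion
gives
\begin{align*}
f={}&(\ell_1-x_2\ell_2+\omega_1\rho)^2+\tfrac12(2\omega_1\ell_2+x_2\rho)^2
+\tfrac12\big(2\omega_2\ell_2+(1+\omega_3)\rho\big)^2\\
&+(\omega_3\ell_2-\omega_2\rho)^2+\sigma\big(\ell_2^2+\tfrac12\rho^2\big).
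\end{align*}
So $f$ is good at $P$.
\end{proof}

\subsection{The five-dimensional ball}

\begin{proposition}\label{pr:ball}
A cubic form $f\ge0$ on $\mc L\subseteq\re^6$ is good at every closed point $P$
of the double cover $Q^5$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:int}, we may assume $w(P)=0$, that is, $P\in Q^4$. A real zero
of $f$ in $\mc L\setminus\Lambda$ lies on the boundary of $\mc L$. The first order
optimality condition there reads
\begin{equation}\label{eq:kkt}
df=\mu\,dq\quad\text{with }\mu>0 .
\end{equation}

\smallskip\emph{Case 1: $P$ is not in the complexification of $\Lambda$.}
By Proposition~\ref{pr:sphere}, we have $f=\sum a_i^2+q\chi$ in the local ring of
$\mathbb P^5$ at $P$, after dehomogenizing. Some linear form vanishing on
$\Lambda$ is a unit at $P$. So every zero of $f$ in the local ring of $Q^5$
satisfies $q=0$ and \eqref{eq:kkt}. At such a zero all $a_i$ vanish, and hence
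$\chi=\mu>0$. Lemma~\ref{lem:gram}(b) applies to $f=\sum a_i^2+\chi w^2$.

\smallskip
For the other cases, let $b\ne0$ be a boundary point of $\mc L$ in $\Lambda$.
Choose coordinates with $q=tz-|y|^2$, $y\in\re^4$ and $b=(0,0,1)$. Then
$f=zK(t,y)+C(t,y)$. Letting $z\to\infty$ shows that the quadratic form $K$ is
nonnegative. In the chart $t=1$ of $Q^5$,
\begin{equation}\label{eq:proj}
f=f(1,y,|y|^2)+w^2K(1,y).
\end{equation}

\smallskip\emph{Case 2: $P$ is in the complexification of $\Lambda$, and
$\dim\Lambda\ge2$.}
Then $q|_\Lambda$ is nondegenerate and indefinite, and $\Lambda$ is spanned by
boundary points of $\mc L$. So we can choose $b$ not $q$-orthogonal to $P$.
This means $t(P)\ne0$. The map $(y,w)\mapsto(y,0)$ from $Q^5$ to $Q^4$ is regular
at $P$ and fixes $P$. So \eqref{eq:proj} and Proposition~\ref{pr:sphere} show that
$f$ is good.

\smallskip\emph{Case 3: $\Lambda=\re b$ and $P=b$.}
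In the chart $z=1$, with local coordinates $(y,w)$, the quadratic part of $f$ is
$\alpha=K(0,y)$. By Lemmas~\ref{lem:split}(b) and \ref{lem:rank1}, we may assume
that $\alpha$ has rank two. After a rotation, $y=(u,v)\in\re^2\times\re^2$ and
$\alpha=\alpha(v)$ is positive definite.

We first simplify $f$. The maps
$(t,y,z)\mapsto(t,\,y+ta,\,z+2a\cdot y+t|a|^2)$ preserve $q$ and $b$. Using one of
them, we arrange that $K=\alpha(v)+ct^2$ with $c\ge0$. The cubic $f-ctq$ is
nonnegative on $\mc L$ by \eqref{eq:proj}. The cubic $ctq$ is good at $P$, since
$t=|y|^2+w^2$ when $z=1$. So we may replace $f$ by $f-ctq$. If this enlarges
$\Lambda$, then Case~2 applies. Thus we may assume
\[
f=z\alpha(v)+C(t,u,v),\qquad \Lambda=\re b .
\]

The form $C(t,u,0)$ is nonnegative for $t\ge0$, so it equals $tK'(t,u)$ with
$K'\ge0$. Since $f$ has no interior zeros, the kernel of $K'$ lies in $\{t=0\}$.
Split $u=(u',u'')$ orthogonally, with $u'$ the coordinates on this kernel.
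Then $K'$ is a positive definite form in $\kappa=(t,u'')$.

In the nonnegative polynomial $f(1,y,|y|^2)$, the part of degree two in $u'$ is
$|u'|^2\alpha(v)+\sum_iv_i\beta_i(u')$, with quadratic forms $\beta_i$. There are no
terms of higher degree in $u'$. So this part is nonnegative, which forces
$\beta_i=0$. Therefore $C\in(v,\kappa)^2$.

Now set $z=1$. Put $h_i=\partial f/\partial v_i$, computed in the coordinates
$(u,v,w)$, and view $h_i$ as a polynomial in $(t,u,v)$. The ring
$B=\re[t,u,v]_{(t,u,v)}/(h_1,h_2)$ is regular, with parameters $t,u$.
By Lemma~\ref{lem:split}(a), it suffices to show that $f$ is SOS in
\[
A=B[w]/(w^2-q),\qquad q=t-|u|^2-|v|^2 .
\]
We have $h_i\equiv\partial\alpha/\partial v_i$ modulo $\mm(v,\kappa)$.
Nakayama's lemma gives $v_i\in\mm(\kappa)$ in $B$. Hence
\begin{equation}\label{eq:lead}
f\equiv tK'(\kappa)\pmod{\mm^2(\kappa)^2}.
\end{equation}

The ring $B_0=B/(q)$ is regular with parameters $u$, and $t\equiv|u|^2$ modulo
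$\mm^4$ in it. By Theorem~\ref{thm:sch}(b), $f=\sum a_i^2$ in $B_0$. We can take
all $a_i\in\mm(\kappa)B_0$, for the following reasons.
\begin{itemize}
\item If $u'$ is empty, then $(\kappa)=\mm$ and $f\in\mm^4B_0$. So $a_i\in\mm^2B_0$.
\item If $u'$ is one variable, then $(\kappa)B_0=(u'^2,u'')$. Give $u'$ and $u''$
the degrees $1$ and $2$. Then $f$ has order at least $6$ by \eqref{eq:lead}, so
each $a_i$ has order at least $3$. Such elements form the ideal
$(u'^3,u'u'',u''^2)=\mm(\kappa)B_0$.
\item If $u'=u$, then $f=t^2\varphi$ in $B_0$ with $\varphi\in\mm$. The only zero
of $t$ is the closed point, so $\varphi$ is psd. Apply Theorem~\ref{thm:sch}(b)
to $\varphi$.
\end{itemize}

Lift the $a_i$ to $\mm(\kappa)\subseteq B$, and write $f=\sum a_i^2+q\chi$ in $B$.
By \eqref{eq:lead}, $\chi\equiv K'(\kappa)$ modulo $\mm^3$, and
$q\chi\in(\kappa)^2$. It follows that $\chi\in(\kappa)^2$. This is clear if
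$(\kappa)=\mm$. Otherwise $(\kappa)^2$ is primary and $q\notin(\kappa)$.
Therefore $\chi=\kappa^\top H\kappa$, with $H$ positive definite at the closed point.

Every other zero of $f$ in $\Sper A$ satisfies $q=0$ and \eqref{eq:kkt}. Since $q$
is a regular parameter of $B$, there is a derivation $D$ with $Dq=1$. Applying it
to $f=\sum a_i^2+q\chi$ gives $\chi=\mu>0$ at these zeros. So in $A/(f^2)$, the
element $\chi$ is psd and vanishes only at the closed point. It is SOS there by
Lemma~\ref{lem:gram}(b). Hence $f=\sum a_i^2+w^2\chi$ is SOS modulo $f^2$, and
Lemma~\ref{lem:gram}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
After an affine change of variables, $g=1-|\xi|^2$. The case $d\le2$ is the
S-lemma. In the other cases, regard $f\in\mathscr P_d(S)$ as a function on the
sphere $|\xi|^2+w^2=1$. It is SOS in the local ring at every closed point.
This follows from Theorem~\ref{thm:sch}(b) if $p\le2$, and from
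Proposition~\ref{pr:ball} if $(p,d)=(5,3)$.

By Theorem~\ref{thm:sch}(c), $f=\sum(a_i(\xi)+wb_i(\xi))^2$ on the sphere.
Averaging over $\pm w$ gives $f=\sum a_i^2+g\sum b_i^2$. For $d=3$ and
$p\in\{3,4\}$, regard $f$ as a polynomial in five variables, and set the extra
variables to zero in its certificate.
\end{proof}

\section{Examples without finite convergence}\label{sc:ex}

In this section, we construct obstructions in all cases outside \eqref{eq:list}.
The squared polynomials in a certificate must vanish on the Zariski closure of
suitable real zeros, including its points outside $S$. This is the mechanism used
by Benoist \cite[Section~3]{Ben}, whose explicit example has degree ten.
Our first example is an equation of the classical Roman surface of Steiner.

\begin{example}\label{ex:quartic}
Let $p\ge3$ and $d\ge4$, and let $S$ and $g$ be arbitrary. Choose an open ball
$U\subseteq S$ on which all $g_i$ are positive. Change the first three coordinates
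affinely so that two conditions hold in $\re^3$: the projection of $S$ misses the
origin, and the projection of $U$ meets all three axes. Then
$\max_{i\le3}|\xi_i|\ge\delta$ on $S$ for some $\delta>0$. Put
\[
h=2\delta\,\xi_1\xi_2\xi_3+\xi_1^2\xi_2^2+\xi_1^2\xi_3^2+\xi_2^2\xi_3^2 .
\]
If $|\xi_1|\ge\delta$, then
$\xi_1^2(\xi_2^2+\xi_3^2)\ge2\delta|\xi_1\xi_2\xi_3|$. By symmetry, $h\ge0$ on $S$.

Let $Z$ be the union of the three subspaces on which two of $\xi_1,\xi_2,\xi_3$
vanish. Let $\nu$ be a probability measure whose support is the closure of
$Z\cap U$. Suppose $\varphi\in\QM$ vanishes there. Then every squared polynomial
in its certificate vanishes on $Z\cap U$, hence on $Z$. So it lies in the ideal
$(\xi_1\xi_2,\xi_1\xi_3,\xi_2\xi_3)$. Thus $\varphi$ has no term $\xi_1\xi_2\xi_3$,
and $(h,\nu)$ is an obstruction.
\end{example}

By Lemma~\ref{lem:int}, the interior zeros of a cubic cannot form such a
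configuration. We therefore place the three curves on the boundary and let them
meet at a nonreal point.

\begin{example}\label{ex:cubic}
Let $d=3$ and $p=6$. For $(a,b)\in\cx^2$, put
\begin{gather*}
T=|a|^2+|b|^2,\qquad s=4T+2\RE(ab),\qquad \kappa=a^2+b^2,\\
F=\big(T+\RE(ab),\ |a|^2-|b|^2,\ \IM(ab),\ \IM(a\bar b)\big),\\
N=\big(3\RE(a+b),\ \RE(a-b),\ 2\IM(a+b),\ 2\IM(a-b)\big).
\end{gather*}
Give $\re^4$ the inner product $(\cdot,\cdot)$ with diagonal weights $8,1,4,28$,
and let $\|\cdot\|$ be its norm. The identities
$|\kappa|^2=T^2-4(\IM(a\bar b))^2$ and $T^2=(|a|^2-|b|^2)^2+4|ab|^2$ give
\begin{equation}\label{eq:id}
s^2=7|\kappa|^2+\|F\|^2 .
\end{equation}
On $\re\times\cx^3$, with coordinates $(x_0,\zeta,a,b)$, define
\[
q=x_0^2-7|\zeta|^2-\|N\|^2,\qquad
h=x_0s-7\RE(\bar\zeta\kappa)+(F,N).
\]
The form $q$ has signature $(1,6)$. The slice $x_0+\RE\zeta=1$ of the cone
$\mc L=\{q\ge0,\ x_0\ge0\}$ is an ellipsoid $S$ in $\re^6$. Since $s\ge0$, the
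Cauchy--Schwarz inequality and \eqref{eq:id} show that the cubic $h$ is
nonnegative on $\mc L$.

We next find three curves of zeros on the boundary. The first is the circle
$\Gamma_0=\{a=b=0,\ q=0\}$. Direct substitution shows that $N=-F$ on the two circles
\[
\{b=-2,\ |a|^2+\RE a=2\},\qquad\{a=-2,\ |b|^2+\RE b=2\}.
\]
By \eqref{eq:id}, the map $(a,b)\mapsto(s,\kappa,a,b)$ sends them to projective
curves $\Gamma_1,\Gamma_2$ on which $q=h=0$. Let $\nu$ be a probability measure
whose support is the union of these three curves in $S$.

Now complexify, treating $x_0,\zeta,\bar\zeta,a,b,\bar a,\bar b$ as independent.
Let $P$ be the point at which only $\zeta$ is nonzero. It lies on the quadric
$q=0$ and in our affine chart. Setting $\zeta=1$, we get local coordinates
$(x_0,a,b,\bar a,\bar b)$ on the quadric, and $\bar\zeta$ has order two.

The complex curve $\Gamma_0$ passes through $P$ with tangent $(1,0,0,0,0)$.
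The parametrization of $\Gamma_1$ satisfies
\[
(a+\tfrac12)(\bar a+\tfrac12)=\tfrac94,\quad x_0=24-4(a+\bar a),\quad
\zeta=a^2+4,\quad \bar\zeta=\bar a^2+4 .
\]
Letting $a\to\infty$, we see that $\Gamma_1$ passes through $P$ with tangent
$(-4,1,0,0,0)$. Likewise, $\Gamma_2$ passes through $P$ with tangent $(-4,0,1,0,0)$.
These three vectors span the tangent space at $P$ of the threefold
$\Pi=\{q=\bar a=\bar b=0\}$.

Suppose $\varphi=\sum\varphi_i^2+q\sigma\in\QM$ vanishes on
$\operatorname{supp}\nu$. Each $\varphi_i$ vanishes on the three real curves, hence
on their Zariski closures. So $\varphi_i|_\Pi$ has order at least two at $P$, and
$\varphi|_\Pi$ has order at least four. The same is then true of every element of
the space $W$ in \eqref{eq:obs}.

On $\Pi$, however, $s=ab$ and $\bar\kappa=0$, while $(F,N)$ does not involve $x_0$.
So the Taylor expansion of $h|_\Pi$ contains the term $x_0ab$.
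Thus $(h,\nu)$ is an obstruction.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:cert} and Proposition~\ref{pr:suff}.
If \eqref{eq:list} fails, then either $p\ge3$ and $d\ge4$, or $p\ge6$ and $d=3$.
Example~\ref{ex:quartic} gives an obstruction in the first case, for every $S$.

In the second case, we may take $S$ to be the unit ball. Transfer
Example~\ref{ex:cubic} affinely to the unit ball in the first six coordinates.
It remains an obstruction in $\re^p$, because certificates restrict to $\re^6$.
Proposition~\ref{pr:obs} now gives (ii) and the last assertion.
\end{proof}

\section{Conclusions}\label{sc:con}

We have determined all dimensions and degrees in which the Moment-SOS relaxations
of the robust shortfall risk model on an ellipsoid converge finitely for all data
with a Slater point. The answer depends only on $p$ and $d$. Theorem~\ref{thm:cert}
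and the two examples also show that \eqref{eq:list} is necessary and sufficient
for Lasserre's hierarchy on an ellipsoid to converge finitely for every objective
of degree at most $d$.

Our proof gives no bound on the first exact order. It also remains open whether
some support other than an ellipsoid guarantees finite convergence for cubic
models with six or more factors.

\end{document}
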